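\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bb}{\mathfrak b}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\bf Boundary controllability and stabilizability of a degenerate Timoshenko beam without a smallness condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Timoshenko beam with constant densities and two controls at $x=\ell$. The shear stiffness $K$ and the bending stiffness $EI$ are bounded, positive and $C^1$ on $(0,\ell]$, and may vanish at $x=0$. Leugering, Wang and Zhang proved exact controllability and exponential stabilizability under a smallness condition on the coupling and the degrees of degeneracy. We replace it by a necessary and sufficient condition. Suppose that each stiffness $a$ either satisfies $\limsup_{x\to0}xa'/a<2$ or has its germ at $0$ in a Hardy field. Then exact observability, exact controllability and exponential decay under boundary feedback are each equivalent to the finiteness of the two travel times $T_1,T_2$. This covers all degrees of degeneracy below $2$, and it shows that the critical profile $x^2|\log x|^p$ is admissible exactly when $p>2$. Under the same assumption, the minimal control time is $2\max\{T_1,T_2\}$ if the two wave speeds agree only on a null set. It can be smaller or larger if they agree on an interval. Without the structural assumption, but with $K(0+)=0$, the beam is controllable if and only if the two uncoupled strings are observable, and finite travel times need not suffice.
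\end{abstract}

\section{Introduction}

Damage lowers the stiffness of a beam, and in the extreme case the stiffness vanishes at the damaged point. Elastic waves slow down as they approach such a point. One wants to know how severe the damage can be before actuators at the intact end lose control of the vibrations, and how much time they need.

We consider these questions for a Timoshenko beam with deflection $w$, angle $\psi$ and constant densities $\rho,I_\rho>0$. The stiffnesses $K$ and $EI$ are always assumed to be bounded, positive and $C^1$ on $(0,\ell]$. The model is
\begin{equation}\label{beam}
\begin{aligned}
&\rho w_{tt}-(K(w_x+\psi))_x=0,\qquad I_\rho\psi_{tt}-(EI\psi_x)_x+K(w_x+\psi)=0,\qquad 0<x<\ell,\\
&w(t,0)=0\ \text{ if }1/K\in L^1(0,\ell),\qquad (K(w_x+\psi))(t,0)=0\ \text{ otherwise},\\
&\psi(t,0)=0\ \text{ if }1/EI\in L^1(0,\ell),\qquad (EI\psi_x)(t,0)=0\ \text{ otherwise}.
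\end{aligned}
\end{equation}
Write $u=(w,\psi)$ and $S=(K(w_x+\psi),EI\psi_x)$. The control $f=(f_1,f_2)$ enters through one of the conditions
\begin{align}
u(t,\ell)&=f(t),\tag{D}\label{D}\\
S(t,\ell)+Qu(t,\ell)&=f(t),\qquad Q=\diag(\gamma,\delta),\quad\gamma,\delta\ge0.\tag{R}\label{R}
\end{align}
Thus \eqref{D} describes Dirichlet controls, and \eqref{R} describes Robin and Neumann controls. \textbf{Exact controllability} in time $T$ means that any state can be steered to any other by some $f\in L^2(0,T)^2$. \textbf{Exact observability} means that, for $f=0$, the energy is bounded by the complementary traces at $x=\ell$. For \textbf{stabilization} we use \eqref{R} with $f=-(\alpha w_t,\beta\psi_t)(t,\ell)$, where $\alpha,\beta>0$.

For non-degenerate beams, boundary stabilization goes back to Kim and Renardy \cite{KR}, and controllability with variable coefficients was studied by Taylor \cite{Ta}. Alabau-Boussouira, Cannarsa and Leugering \cite{ACL} treated the degenerate string $\phi_{tt}=(a\phi_x)_x$ when $\mu_a:=\sup x|a'|/a<2$, and showed that observability fails for $a=x^\mu$ with $\mu\ge2$. Sharp times for scalar equations with power coefficients appear in \cite{Gu,HKT}, and degenerate Euler--Bernoulli beams are considered in \cite{CF}.

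The closest work is that of Leugering, Wang and Zhang \cite{LWZ}, from which we take the model. They prove observability, controllability and exponential decay provided that
\begin{equation}\label{small}
\max\{\mu_K,\mu_{EI}\}+2\max\Big\{\ell\sqrt{\rho/I_\rho},\ \max\{1,\ell^2\}\sqrt{\|K\|_\infty/EI(\ell)}\Big\}<2,
\end{equation}
and they leave open what happens when the degree of degeneracy approaches $2$. Condition \eqref{small} forces the beam to be shorter than its radius of gyration $\sqrt{I_\rho/\rho}$.

To describe our results, put
\[
s_1=\sqrt{\rho/K},\qquad s_2=\sqrt{I_\rho/EI},\qquad T_j=\int_0^\ell s_j\,dx,\qquad L=\int_0^\ell\max\{s_1,s_2\}\,dx .
\]
The structural assumption (H) of Section \ref{sec:prelim} asks that each stiffness $a$ either satisfy $\limsup_{x\to0}xa'/a<2$ or belong to a Hardy field near $0$. It holds for all coefficients of \cite{LWZ}, and for all coefficients given near $0$ by a real formula in powers, exponentials and logarithms.
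\begin{enumerate}
\item Observability and controllability have one common minimal time $T_*\in[T_1+T_2,\infty]$ for all the boundary conditions above. The feedback gives exponential decay of the energy if and only if $T_*<\infty$ (Theorems \ref{thm:obs}, \ref{thm:control} and \ref{thm:stab}).
\item Under (H), $T_*<\infty$ if and only if $T_1+T_2<\infty$, and then $T_*\le2L$ (Theorem \ref{thm:main}). No smallness is needed, and $\mu_K,\mu_{EI}$ need not be below $2$.
\item If $K(0+)=0$, then without (H), $T_*<\infty$ if and only if the two uncoupled strings are observable (Theorem \ref{thm:strings}). This can fail with finite travel times and $\mu_K=\mu_{EI}=2$.
\item Under (H), $T_*=2\max\{T_1,T_2\}$ if $s_1\ne s_2$ almost everywhere. When the speeds agree on a single interval away from $0$, we compute $T_*$ outside one exceptional case (Theorem \ref{thm:time}). Both $T_1+T_2$ and $2L$ occur as values different from $2\max\{T_1,T_2\}$.
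\end{enumerate}

The main point is to use multipliers only in a short layer at the degenerate end. There the coupling is automatically small, and the multiplier can be adapted to critical profiles. For subcritical profiles it is the multiplier of \cite{ACL,LWZ}. On the rest of the beam we exchange the roles of $x$ and $t$, a classical device in one dimension; see \cite{Ru}. We also use the compactness--uniqueness argument of \cite{BLR}, a dimension count in the spirit of Landau \cite{La}, and the comparison of damped and conservative systems from \cite{Ha,AT}. That couplings between different speeds act compactly goes back to \cite{Ru,NRL}. Hu and Olive \cite{HO} use this fact to find the minimal control time of non-degenerate first-order systems in which speeds that agree at one point agree everywhere. They also show by an example that their formula can fail without that hypothesis.

Section \ref{sec:prelim} fixes the assumptions and the spaces. Section \ref{sec:mult} contains the multiplier identity and the direct and inverse estimates. Observability, controllability and stabilizability are treated in Sections \ref{sec:obs}, \ref{sec:control} and \ref{sec:stab}.

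\section{Assumptions and preliminaries}\label{sec:prelim}

\subsection{The degenerate coefficients}

We write $(a_1,a_2)=(K,EI)$, $(\rho_1,\rho_2)=(\rho,I_\rho)$ and $z_j=\sqrt{\rho_ja_j}$. The standing assumption is that $a_1,a_2$ are bounded, positive and $C^1$ on $(0,\ell]$.

A Hardy field is a field of germs of real functions at $+\infty$ that is closed under differentiation. Each of its elements has eventually constant sign and a limit in $[-\infty,\infty]$. Every Hardy field is contained in one that contains the real constants and is closed under primitives and square roots of positive elements. The logarithmico-exponential functions form a Hardy field. For these facts see \cite{Ro}.

We call $a$ \emph{subcritical} if $\limsup_{x\to0}xa'(x)/a(x)<2$, and \emph{of Hardy type} if the germ of $r\mapsto a(1/r)$ lies in a Hardy field. The following assumption is used only where stated.
\[
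\textbf{(H)}\qquad\text{Each of $K$ and $EI$ is subcritical or of Hardy type.}
\]
The coefficients of \cite{LWZ} are subcritical. For them $1/a\in L^1$ is equivalent to $\mu_a<1$, so the conditions at $x=0$ in \eqref{beam} agree with those of \cite{LWZ}.

\begin{proposition}\label{prop:mn}
Let $a\in\{K,EI\}$ be subcritical, or of Hardy type with $a^{-1/2}\in L^1$. There are $\eps_0\in(0,\ell)$, $c>0$ and functions $m\in C^1$, $n\in C^2$ on $(0,\eps_0]$ such that
\begin{gather}
m>0,\qquad m/\sqrt a\to0\ \text{ as }x\to0,\qquad n\ge c,\qquad (mn)'\ge cn^2,\label{M1}\\
m'-n\ge c,\qquad m'-ma'/a+n\ge c,\qquad n'\le0,\qquad(an')'\le0.\label{M2}
\end{gather}
Moreover $n\sqrt a$ and $an'$ are bounded, and $n$ is constant if $1/a\in L^1$.
\end{proposition}

\begin{proof}
If $a$ is subcritical, choose $\mu\in(0,2)$ with $xa'\le\mu a$ near $0$. Then $a\ge c_1x^\mu$ near $0$, so $a^{-1/2}\in L^1$, and $m=x$, $n=\mu/2$ have all the properties.

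Let $a$ be of Hardy type and not subcritical. After enlarging the Hardy field, it contains all the functions below, read in the variable $1/x$. For a nonzero element $g$, the limit $\iota(g)=\lim_{x\to0}xg'/g$ exists in $[-\infty,\infty]$. By l'H\^opital's rule it equals $\lim\log|g|/\log x$. We have $\iota(a)\ge2$, and $a^{-1/2}\in L^1$ forces $\iota(a)=2$. In particular $1/a\notin L^1$. Set
\[
y(x)=\int_0^xa^{-1/2},\qquad m=y\sqrt a,\qquad n=m'-1=\frac{ma'}{2a}.
\]
Then $m/\sqrt a=y\to0$ and $m'-n=m'-ma'/a+n=1$.

Since $a^{-1/2}=x^{-1+o(1)}$ and $y$ is bounded, $\iota(y)=0$. Hence $x/m=xy'/y\to0$ and $\iota(m)=1$. It follows that $n\sim m/x\to+\infty$ and $\iota(n)=0$. The sign of $n'$ is eventually constant, hence negative. From $|n'|=o(n/x)$ we get $\iota(n')\ge-1$, and equality holds because $n'$ is not integrable. Therefore
\[
\iota(an')=\iota(mn)=\iota(n\sqrt a)=1.
\]
So $an'$ and $n\sqrt a$ tend to $0$, while $(an')'\sim an'/x<0$ and $(mn)'\sim mn/x\sim n^2$.
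\end{proof}

When (H) holds and $T_1+T_2<\infty$, we let $m_j,n_j$ be the functions attached to $a_j$, and put
\[
\eta(\eps)=\max_{j=1,2}\ \sup_{(0,\eps]}\frac{m_j}{\sqrt{a_j}},\qquad\text{so that }\eta(\eps)\to0\text{ as }\eps\to0.
\]
Constants $C$ do not depend on $\eps$, whereas constants $C_\eps$ may.

\subsection{Weighted Sobolev spaces}

Functions are complex valued. Let $H=L^2(0,\ell)^2$ with $\|u\|_H^2=\sum_j\rho_j\int|u_j|^2$. Let $V_j$ be the space of $\phi\in L^2(0,\ell)$ that are locally absolutely continuous on $(0,\ell]$ with $\sqrt{a_j}\phi'\in L^2$, and that satisfy $\phi(0)=0$ if $1/a_j\in L^1$. Put
\[
V=V_1\times V_2,\qquad V_D=\{u\in V:u(\ell)=0\},\qquad \bb(u)=\int_0^\ell\big(K|w'+\psi|^2+EI|\psi'|^2\big)dx.
\]
Since $K$ is bounded, $(\bb(u)+\|u\|_H^2)^{1/2}$ is equivalent to the natural norm of $V$.

\begin{proposition}\label{prop:hardy}
{\rm(i)} Let $\sigma\in H^1(0,\ell)$ with $\sigma/\sqrt{a_j}\in L^2$, and let $\phi\in V_j$. Then $\sigma\phi\to0$ as $x\to0$. If $1/a_j\notin L^1$, then $|\sigma(x)|\le\sqrt x\,\|\sigma'\|_{L^2}$.

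{\rm(ii)} Assume {\rm(H)} and $T_1+T_2<\infty$. For $\phi\in V_j$ and $\eps\le\eps_0$,
\begin{equation}\label{hardy}
\|n_j\phi\|_{L^2(0,\eps)}\le C\eta(\eps)\|\sqrt{a_j}\phi'\|_{L^2(0,\eps)}+C_\eps|\phi(\eps)|.
\end{equation}
Moreover $\|u\|_H^2\le C\bb(u)$ on $V_D$.
\end{proposition}

\begin{proof}
(i) If $1/a_j\in L^1$, then $\sigma$ is bounded and $\phi(0)=0$. Otherwise $\sigma/\sqrt{a_j}\in L^2$ forces $\sigma(0)=0$, which gives the bound on $\sigma$. As $(\sigma\phi)'\in L^1$, the product has a limit at $0$. A nonzero limit would give $|\phi|\ge c_1x^{-1/2}$ near $0$, contradicting $\phi\in L^2$.

(ii) Drop the index $j$ and integrate $(mn)'|\phi|^2$ by parts on $(x_0,\eps)$. By \eqref{M1},
\[
c\|n\phi\|^2\le(mn|\phi|^2)(\eps)+2\|n\phi\|\,\|m\phi'\|,
\]
with norms in $L^2(x_0,\eps)$. Use $m\le\eta\sqrt a$ and let $x_0\to0$. For the last claim, combine \eqref{hardy} with the usual Poincar\'e inequality on $(\eps_0,\ell)$, first for $\psi$ and then for $w$.
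\end{proof}

\subsection{Well-posedness}

In case \eqref{D}, let $X=V_D\times H$, let $\LL\ge0$ be the self-adjoint operator in $H$ defined by $\bb$ on $V_D$, and set $Q=0$. In case \eqref{R}, let $X=V\times H$ and define $\LL$ by the form $\bb(u)+\langle Qu(\ell),u(\ell)\rangle$ on $V$. The equation $u_{tt}+\LL u=0$ generates a $C_0$-group on $X$. We call its trajectories \emph{free solutions}. They solve \eqref{beam} with $f=0$.

A \emph{regular solution} on a time interval $I$ is a function $u\in C^1(I;V)\cap C^2(I;H)$ that satisfies the two differential equations in \eqref{beam}. No condition is imposed at $x=\ell$. Free solutions with data in the domain of the generator are regular. With $v=u_t$, a regular solution satisfies
\begin{equation}\label{first}
\rho_1\partial_tv_1=\partial_xS_1,\quad \rho_2\partial_tv_2=\partial_xS_2-S_1,\quad \partial_tS_1=a_1(\partial_xv_1+v_2),\quad\partial_tS_2=a_2\partial_xv_2 .
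\end{equation}
Thus $S_j\in C(I;H^1(0,\ell))$, and the conditions at $x=0$ hold by Proposition \ref{prop:hardy}(i). Define
\[
e_j=\tfrac12\big(\rho_j|v_j|^2+|S_j|^2/a_j\big),\quad E^x=\int_0^x(e_1+e_2),\quad E=E^\ell,\quad E_Q=E+\tfrac12\langle Qu,u\rangle(t,\ell).
\]
The incoming and outgoing waves are
\[
p_j=\tfrac12\big(z_j^{1/2}v_j+z_j^{-1/2}S_j\big),\qquad q_j=\tfrac12\big(z_j^{1/2}v_j-z_j^{-1/2}S_j\big),\qquad Y=(p_1,p_2,q_1,q_2)^\top .
\]
We have $e_j=s_j(|p_j|^2+|q_j|^2)$ and $\re(v_j\bar S_j)=|p_j|^2-|q_j|^2$. By Proposition \ref{prop:hardy}(i) there is no energy flux through $x=0$, so \eqref{first} gives
\begin{equation}\label{balance}
\frac d{dt}\int_0^xe_j=(|p_j|^2-|q_j|^2)(t,x)-(-1)^j\re\int_0^x\bar S_1v_2,\qquad |\bar S_1v_2|\le C(e_1+e_2).
\end{equation}
Summing over $j$, we obtain
\begin{equation}\label{energy}
\frac d{dt}E^x=(|p|^2-|q|^2)(t,x),\qquad \frac d{dt}E_Q=\re\langle v,S+Qu\rangle(t,\ell).
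\end{equation}

\section{Multiplier identities}\label{sec:mult}

\subsection{The identity near the degenerate end}

\begin{proposition}\label{prop:tip}
Assume {\rm(H)} and $T_1+T_2<\infty$. For all small $\eps$, every regular solution on $I=[t_0,t_1]$ satisfies
\begin{equation}\label{tip}
\int_IE^\eps dt\le C\eta(\eps)\Big(\int_I|Y(t,\eps)|^2dt+E^\eps(t_0)+E^\eps(t_1)\Big)+C_\eps(1+|I|)\sup_{t\in I}|u(t,\eps)|^2 .
\end{equation}
\end{proposition}

\begin{proof}
By separating real and imaginary parts we may take $u$ real. Fix $j$ and drop it from the notation. Then
\[
S_x=\rho v_t+g,\qquad u_x=S/a-h,\qquad v_x=S_t/a-h_t,
\]
where $(g,h)=(0,\psi)$ for $j=1$ and $(g,h)=(S_1,0)$ for $j=2$. Put
\[
F=\rho v\Big(\frac{2mS}a+nu\Big),\qquad G=m\Big(\rho v^2+\frac{S^2}a\Big)+nSu-\frac12an'u^2 .
\]
Differentiating and substituting the three relations gives the multiplier identity
\begin{equation}\label{identity}
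\begin{aligned}
G_x-F_t&=(m'-n)\rho v^2+\Big(m'-\frac{ma'}a+n\Big)\frac{S^2}a-\frac12(an')'u^2+\mathcal R,\\
\mathcal R&=-2\rho mvh_t+g\Big(\frac{2mS}a+nu\Big)-nSh+an'uh .
\end{aligned}
\end{equation}
By \eqref{M2}, the right side of the first line is at least $2ce_j+\mathcal R$, and $G\ge nSu$.

We restore the indices to estimate the terms, with norms in $L^2(0,\eps)$ and $\eta=\eta(\eps)$. Apply \eqref{hardy} to $\psi$, and then to $w$, using $\|\sqrt Kw_x\|\le\sqrt{2E^\eps}+C\|\psi\|$. This gives
\[
\|w\|+\|\psi\|+\|n_1w\|+\|n_2\psi\|\le C\eta\sqrt{E^\eps}+C_\eps|u(t,\eps)|.
\]
Also $m_j\le\eta\sqrt{a_j}\le C\eta$ and $\|m_jS_j/a_j\|\le C\eta\sqrt{E^\eps}$. Further $\|S_1\|+\|n_1S_1\|\le C\sqrt{E^\eps}$, and $a_1n_1'$ is bounded. By the Cauchy--Schwarz and Young inequalities,
\[
\int_0^\eps(|F|+|\mathcal R|)\,dx\le C\eta E^\eps+C_\eps|u(t,\eps)|^2,\qquad |G(t,\eps)|\le C\eta|Y(t,\eps)|^2+C_\eps|u(t,\eps)|^2 .
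\]

Next, $\int_I|n_jS_ju_j|(t,x_0)\,dt\to0$ along some sequence $x_0\to0$. If $1/a_j\in L^1$, this holds because $n_j$ is constant, $S_j$ is bounded and $u_j(t,x_0)\to0$ uniformly on $I$. Otherwise $|S_j|\le C_u\sqrt x$ on $I$, and $\liminf_{x\to0}x\int_I|n_ju_j|^2dt=0$ because $n_ju_j\in L^2(I\times(0,\eps))$.

Integrate \eqref{identity} over $I\times(x_0,\eps)$, let $x_0\to0$ along this sequence, and sum over $j$. For small $\eps$, the term $C\eta\int_IE^\eps$ is absorbed by $2c\int_IE^\eps$.
\end{proof}

\subsection{The direct and inverse estimates}

In the variables $Y$, system \eqref{first} reads
\begin{equation}\label{side}
Y_x=DY_t+MY,\qquad D=\diag(s_1,s_2,-s_1,-s_2),\qquad
M=\begin{pmatrix}0&-b&r_1&-b\\ b&0&-b&r_2\\ r_1&-b&0&-b\\ -b&r_2&b&0\end{pmatrix},
\end{equation}
where $b=\frac12\sqrt{z_1/z_2}$ and $r_j=a_j'/(4a_j)$. For $\lambda\in\R$, let $\Phi_\lambda(x)$ solve $\Phi'=(i\lambda D+M)\Phi$ with $\Phi(\ell)=\mathrm{Id}$. Put $L_\eps=\int_\eps^\ell\max\{s_1,s_2\}$.

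\begin{proposition}\label{prop:direct}
Let $0<\eps<\ell$ and $x\in[\eps,\ell]$.

{\rm(i)} A regular solution on a compact interval $I$ satisfies
\begin{equation}\label{direct}
\int_I|Y(t,x)|^2dt\le C_\eps(1+|I|)\sup_IE .
\end{equation}

{\rm(ii)} For a regular solution on $\R$, $Y(\cdot,x)$ is the convolution of $Y(\cdot,\ell)$ with a matrix measure supported in $[-L_\eps,L_\eps]$ and of total variation at most $C_\eps$. The Fourier multiplier of this convolution is $\Phi_\lambda(x)$.
\end{proposition}

\begin{proof}
(i) We have $\partial_x|Y|^2=\partial_t\langle DY,Y\rangle+2\re\langle MY,Y\rangle$. Hence the $W^{1,1}(\eps,\ell)$ norm of $x\mapsto\int_I|Y|^2dt$ is bounded by the right side of \eqref{direct}.

(ii) Let $W(x,\xi)=\exp\big((\int_\xi^xD)\,\partial_t\big)$, a diagonal matrix of time translations. Integration along characteristics gives
\[
Y(\cdot,x)=W(x,\ell)Y(\cdot,\ell)+\int_\ell^xW(x,\xi)M(\xi)Y(\cdot,\xi)\,d\xi .
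\]
Iterate this formula. The $N$th term is a convolution with a measure supported in $[-L_\eps,L_\eps]$ and of total variation at most $C_\eps^{N+1}/N!$. By (i), the remainder tends to $0$ in $L^2_{\rm loc}$. Replacing $\partial_t$ by $i\lambda$ gives the corresponding series for $\Phi_\lambda(x)$.
\end{proof}

By density, traces are defined for all free solutions. Propositions \ref{prop:tip} and \ref{prop:direct} and the integrated forms of \eqref{balance} and \eqref{energy} extend to them.

We call a sequence $u^k$ of free solutions \emph{weakly null} if its initial data $U^k$ tend weakly to $0$ in $X$. By \eqref{direct} and the compactness of $H^1(I)\subset C(I)$, for each $x>0$ we then have
\begin{equation}\label{weak}
Y^k(\cdot,x)\rightharpoonup0\ \text{ in }L^2_{\rm loc}(\R),\qquad u^k(\cdot,x)\to0\ \text{ locally uniformly}.
\end{equation}

\begin{proposition}\label{prop:inverse}
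Assume {\rm(H)} and $T_1+T_2<\infty$. Let $u^k$ be weakly null in case \eqref{D}. If $Y^k(\cdot,\ell)\to0$ in $L^2(t_0,t_1)$ with $t_1-t_0>2L$, then $U^k\to0$ in $X$.
\end{proposition}

\begin{proof}
Let $I=[t_0+L,t_1-L]$. By Proposition \ref{prop:direct}(ii), $Y^k(\cdot,x)\to0$ in $L^2(I)$, uniformly for $x\in[\eps,\ell]$. The energies $E_k$ are bounded and constant in time. So \eqref{tip} and \eqref{weak} give $|I|\limsup E_k\le C\eta(\eps)$. Letting $\eps\to0$ yields $E_k\to0$. Proposition \ref{prop:hardy}(ii) completes the proof.
\end{proof}

\section{Observability}\label{sec:obs}

The beam is \emph{observable in time $T$} if all free solutions satisfy
\[
E(0)\le C\int_0^T|S(t,\ell)|^2dt\quad\text{in case \eqref{D}},\qquad E_Q(0)\le C\int_0^T|u_t(t,\ell)|^2dt\quad\text{in case \eqref{R}}.
\]

\subsection{Dirichlet, Robin and Neumann conditions}

To treat all cases together, we use an inequality that involves no boundary condition at $x=\ell$:
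\begin{equation}\label{O}
E(0)\le C\Big(\int_0^T|Y(t,\ell)|^2dt+|u(0,\ell)|^2\Big).
\end{equation}
We say that $(O_T)$ holds if \eqref{O} is valid for all regular solutions on $[0,T]$. Define
\[
T_*=\inf\{T>0:(O_T)\text{ holds}\},\qquad\inf\emptyset=\infty .
\]

\begin{proposition}\label{prop:ext}
If \eqref{O} holds for the free solutions of one of the problems \eqref{D}, \eqref{R}, then $(O_T)$ holds.
\end{proposition}

\begin{proof}
Let $u$ be regular, and let $J^2$ be the bracket in \eqref{O}. Fix a smooth function $\zeta$ that vanishes near $0$, with $\zeta(\ell)=1$. Let $\tilde u$ be the free solution with data $(u(0)-\zeta u(0,\ell),u_t(0))$, and put $\hat u=u-\tilde u$. As a limit of regular solutions, $\hat u$ satisfies \eqref{direct} and
\[
\hat E_Q(t)=\hat E_Q(0)+\re\int_0^t\langle\hat v,\hat S+Q\hat u\rangle(t',\ell)\,dt',\qquad \hat E_Q(0)\le CJ^2 .
\]
At $x=\ell$ we have $\hat v=v$ in case \eqref{D}, and $\hat S+Q\hat u=S+Qu$ in case \eqref{R}. So one factor has $L^2(0,T)$ norm at most $CJ$. By \eqref{direct}, the other has norm at most $C\sup\hat E^{1/2}$. Hence $\sup\hat E_Q\le CJ^2$, and \eqref{direct} gives $\|\tilde Y(\cdot,\ell)\|_{L^2(0,T)}\le CJ$. By hypothesis $\tilde E(0)\le CJ^2$, and therefore $E(0)\le CJ^2$.
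\end{proof}

\begin{proposition}\label{prop:count}
If $(O_T)$ holds, then $V$ is compactly embedded in $H$ and $T\ge T_1+T_2$.
\end{proposition}

\begin{proof}
Work in case \eqref{D}. For $\Lambda\ge1$, let $H_\Lambda$ be the spectral subspace of $\LL$ for $[0,\Lambda^2]$. If $u$ has data in $H_\Lambda\times H_\Lambda$ and energy $E$, then $\partial_t^Nu$ has energy at most $\Lambda^{2N}E$.

Fix $\kappa\in(0,1)$ and $\chi\in C_c^\infty(-\kappa,T+\kappa)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,T]$. Put $g=\chi S(\cdot,\ell)$. By $(O_T)$ and \eqref{direct},
\[
\|g\|_{L^2}\ge c_0\sqrt E,\qquad\|g^{(N)}\|_{L^2}\le(C_0\Lambda^N+C_N\Lambda^{N-1})\sqrt E,
\]
where $c_0,C_0>0$ do not depend on $N$ or $\Lambda$. Expand $g$ in a Fourier series on $(-\kappa,T+\kappa)$. The part with frequencies of modulus above $(1+\kappa)\Lambda$ has norm at most $(1+\kappa)^{-N}(C_0+C_N/\Lambda)\sqrt E$. This is at most $\frac12c_0\sqrt E$ if first $N$ and then $\Lambda$ are large. Since $\bb$ is definite on $V_D$, the remaining Fourier coefficients determine the data. Counting them gives
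\begin{equation}\label{upper}
\dim H_\Lambda\le(1+\kappa)(T+2\kappa)\Lambda/\pi+1\qquad\text{for large }\Lambda.
\end{equation}
Thus $\LL$ has compact resolvent. As $V_D$ has codimension two in $V$, the embedding $V\subset H$ is compact.

For a lower bound, partition $[\eps,\ell]$ into finitely many intervals $I$. In the $j$th component take the Dirichlet sine functions of each $I$, extended by zero, with wave number at most $(1-\kappa)\Lambda\min_Is_j$. On the span of all these functions,
\[
\bb(\varphi)^{1/2}\le((1-\kappa)\Lambda+C)\|\varphi\|_H\le\Lambda\|\varphi\|_H
\]
for large $\Lambda$. So no nonzero element of the span is orthogonal to $H_\Lambda$, and
\[
\dim H_\Lambda\ge\frac{(1-\kappa)\Lambda}\pi\sum_{j,I}|I|\min_Is_j-O(1).
\]
Compare with \eqref{upper} as $\Lambda\to\infty$. Then refine the partition and let $\eps,\kappa\to0$.
\end{proof}

For a given boundary condition, we say that $(W_T)$ holds if every weakly null sequence with $Y^k(\cdot,\ell)\to0$ in $L^2(0,T)$ has $U^k\to0$ in $X$.

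\begin{proposition}\label{prop:cu}
If $(W_T)$ holds and $T'>T$, then the beam is observable in time $T'$. Moreover, the free solution with data $U$ satisfies
\begin{equation}\label{full}
\|U\|_X\le C\|\mathcal CU\|_{L^2(0,T')},\qquad
\mathcal CU=\begin{cases}S(\cdot,\ell)&\text{in case \eqref{D}},\\ (u_t+u)(\cdot,\ell)&\text{in case \eqref{R}}.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal O$ be $\mathcal C$ or, in case \eqref{R}, the map $U\mapsto u_t(\cdot,\ell)$. Let $t\ge T$. By \eqref{weak} and $(W_T)$, no weakly null sequence of unit vectors has $\mathcal OU^k\to0$ in $L^2(0,t)$. Hence $\mathcal O:X\to L^2(0,t)^2$ has closed range and a finite-dimensional kernel $\mathcal N_t$.

These kernels decrease with $t$, so $\mathcal N_{t_1}=\mathcal N_{t_2}$ for some $T<t_1<t_2<T'$. For times in $[0,t_2-t_1]$ the group maps $\mathcal N_{t_2}$ into $\mathcal N_{t_1}$. Thus $\mathcal N:=\mathcal N_{t_2}$ is invariant under the group and its generator, and it equals $\mathcal N_{T'}$.

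Take $\mathcal O=\mathcal C$. If $\mathcal N\ne\{0\}$, it contains the data of a nonzero solution $e^{i\lambda t}\varphi$, and $\lambda$ is real because $\LL\ge0$. The boundary condition and $\mathcal CU=0$ give $\varphi(\ell)=0$ and $S(\ell)=0$. Uniqueness for ordinary differential equations on $(0,\ell]$ yields $\varphi=0$, a contradiction. This proves \eqref{full}, and with it observability in case \eqref{D}.

Finally take $\mathcal OU=u_t(\cdot,\ell)$. If $U\in\mathcal N$, then \eqref{full} applied to the free solution $u_t$ gives $u_t=0$. So $\LL u=0$, and $E_Q$ vanishes on $\mathcal N$. As the range is closed, $E_Q(0)\le C\operatorname{dist}(U,\mathcal N)^2\le C\|\mathcal OU\|^2_{L^2(0,T')}$ for all $U$.
\end{proof}

\begin{theorem}\label{thm:obs}
In case \eqref{D}, and in case \eqref{R} with any $\gamma,\delta\ge0$, the beam is observable in every time $T>T_*$ and in no time $T<T_*$. Moreover $T_*\ge T_1+T_2$.
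\end{theorem}

\begin{proof}
Observability in time $T$ implies $(O_T)$ by Proposition \ref{prop:ext}. Conversely, $(O_T)$ and the compact embedding of Proposition \ref{prop:count} imply $(W_T)$ for every boundary condition, so Proposition \ref{prop:cu} applies. The lower bound is Proposition \ref{prop:count}.
\end{proof}

\subsection{The admissible degeneracies}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume {\rm(H)}, and let $\ell,\rho,I_\rho>0$ be arbitrary. Then $T_*<\infty$ if and only if
\begin{equation}\label{finite}
\int_0^\ell\Big(\frac1{\sqrt{K(x)}}+\frac1{\sqrt{EI(x)}}\Big)dx<\infty .
\end{equation}
In that case $T_1+T_2\le T_*\le2L$.
\end{theorem}

\begin{proof}
Necessity and the lower bound follow from Theorem \ref{thm:obs}. If \eqref{finite} holds, Proposition \ref{prop:inverse} gives $(W_T)$ in case \eqref{D} for every $T>2L$. Proposition \ref{prop:cu} and Theorem \ref{thm:obs} then give $T_*\le2L$.
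\end{proof}

\begin{example}
If $\mu_K,\mu_{EI}<2$, then (H) and \eqref{finite} hold, whether the degeneracy is weak, strong or mixed. Suppose instead that each stiffness equals $x^\mu|\log x|^p$ near $0$, with its own $\mu>0$ and $p\in\R$. Then $T_*<\infty$ exactly when each of them has either $\mu<2$, or $\mu=2$ and $p>2$.
\end{example}

Without (H), the coupling still plays no role in whether $T_*$ is finite. We say that \emph{the $j$th string is observable} if, for some $T$ and $C$, the solutions of $\rho_j\phi_{tt}=(a_j\phi_x)_x$, $\phi_x(t,\ell)=0$, with data in $V_j\times L^2$ have energy at most $C\int_0^T|\phi_t(t,\ell)|^2dt$.

\begin{theorem}\label{thm:strings}
Suppose that $K(x)\to0$ as $x\to0$. Then $T_*<\infty$ if and only if both strings are observable.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:obs} we may use \eqref{R} with $Q=0$. Let $\Sigma=L^2(dx/K)\times L^2(dx/EI)$ and $\mathcal Z=H\times\Sigma$. For $\nu\in\{0,1\}$ define the closed operator $\mathcal D_\nu:V\subset H\to\Sigma$ and the skew-adjoint operator $\mathcal G_\nu$ in $\mathcal Z$ by
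\[
\mathcal D_\nu u=(K(w'+\nu\psi),EI\psi'),\qquad\mathcal G_\nu(v,S)=(-\mathcal D_\nu^*S,\mathcal D_\nu v).
\]
If $u$ is a free solution of the beam ($\nu=1$) or of the pair of strings ($\nu=0$), then $(u_t,\mathcal D_\nu u)$ is a trajectory of $\mathcal G_\nu$, and its squared norm is twice the energy. The range of $\mathcal D_\nu$ contains every $S\in\Sigma$ that vanishes near $0$, so the data of these trajectories are dense.

The proof of Proposition \ref{prop:direct} uses only \eqref{side}. It therefore applies to all classical trajectories of $\mathcal G_\nu$, with $b$ replaced by $\nu b$. In particular $(v,S)\mapsto v(\ell)$ is an admissible observation, and observability of system $\nu$ is equivalent to that of $\mathcal G_\nu$.

Suppose that $\mathcal G_\nu$ is observable in time $T$. By Duhamel's formula and admissibility, classical solutions $Z=(v,S)$ of $Z'=\mathcal G_\nu Z+F$ satisfy
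\begin{equation}\label{duhamel}
\|Z(0)\|\le C\|v(\cdot,\ell)\|_{L^2(0,T)}+C\|F\|_{L^2(0,T;\mathcal Z)} .
\end{equation}
Apply this to a classical trajectory $Z$ of $\mathcal G_{1-\nu}$, with $F=(\mathcal G_{1-\nu}-\mathcal G_\nu)Z$. The operator $\mathcal G_1-\mathcal G_0$ is multiplication by a matrix whose norm at $x$, in the energy metric, is $\sqrt{K(x)/I_\rho}$. On $(0,\eps)$ use the conservation of $\|Z\|$. On $(\eps,\ell)$ use Proposition \ref{prop:direct}(ii) and $S(t,\ell)=0$. We obtain
\[
\|Z(0)\|\le C\sup_{(0,\eps)}\sqrt K\;\|Z(0)\|+C_\eps\|v(\cdot,\ell)\|_{L^2(-L_\eps,T+L_\eps)} .
\]
For small $\eps$ the first term is absorbed. Hence $\mathcal G_{1-\nu}$ is observable in time $T+2L_\eps$.
\end{proof}

\begin{example}
Assumption (H) cannot be omitted from Theorem \ref{thm:main}. Place intervals $J_k=[\xi_k,\xi_k+2^k]$, $k\ge0$, consecutively in $[0,\infty)$, with $\xi_0=0$ and gaps of length $3$. Choose a smooth $h$ with $h=3^k$ on $J_k$ and $0\le h'\le h/2$. Let
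\[
K=EI=a=x^2h(\xi)^2,\qquad\xi=\log(\ell/x).
\]
Then $1\le xa'/a\le2$, $a(0+)=0$ and $\int_0^\ell a^{-1/2}\le\sum(2^k+3)3^{-k}<\infty$.

Take $0\ne\chi\in C_c^\infty(0,1)$ and $\phi_k=x^{-1/2}\chi(2^{-k}(\xi-\xi_k))$. Then $\|(a\phi_k')'+\frac149^k\phi_k\|_{L^2}=C(9/4)^k\|\phi_k\|_{L^2}$. With $\lambda_k=3^k/(2\sqrt\rho)$, the function $e^{i\lambda_kt}\phi_k$ vanishes near $x=\ell$. It solves the first string equation with a source that is $O((3/4)^k)$ relative to its energy norm. So \eqref{duhamel} fails for $\nu=0$ and every $T$, and $T_*=\infty$.
\end{example}

\subsection{The observability time}

In this subsection we assume (H) and \eqref{finite}. Note that $2L=T_1+T_2+\int_0^\ell|s_1-s_2|$. If $s_1\equiv s_2$, Theorem \ref{thm:main} therefore gives $T_*=2T_1$. In general the time depends on the set $\Gamma=\{x:s_1(x)=s_2(x)\}$, where shear and bending waves are converted into each other.

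\begin{theorem}\label{thm:time}
Assume {\rm(H)} and \eqref{finite}. Suppose that $\Gamma$ differs by a null set from $[x_1,x_2]$, where $0<x_1\le x_2\le\ell$. Put
\[
A=\int_0^{x_1}(s_1-s_2)\,dx,\qquad B=\int_{x_2}^\ell(s_1-s_2)\,dx,\qquad\theta=\frac{x_2-x_1}2\sqrt{\frac\rho{I_\rho}} .
\]
Then $T_*=T_1+T_2+d$ in each of the following cases:
\[
d=\begin{cases}|A+B|&\text{if }\sin\theta=0,\\ |A-B|&\text{if }\cos\theta=0,\\ \min_{N\in\mathbb Z}|B-(2N+1)A|&\text{if }\sin2\theta\ne0\text{ and }A\ne0.\end{cases}
\]
In particular, $T_*=2\max\{T_1,T_2\}$ if $\Gamma$ is a null set.
\end{theorem}

The last assertion is the case $x_1=x_2=\ell$. The proof needs three propositions, all under the hypotheses of the theorem. Put
\[
A_j=\int_0^{x_2}s_j,\qquad B_j=\int_{x_2}^\ell s_j,\qquad y_j(\eps)=\int_0^\eps s_j,\qquad y=\diag(y_1,y_2),
\]
\[
O=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad P(\lambda)=e^{i\lambda\diag(B_1,B_2)}\,O\,e^{i\lambda\diag(A_1,A_2)} .
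\]
Thus $A=A_1-A_2$, $B=B_1-B_2$ and $T_j=A_j+B_j$.

\begin{proposition}\label{prop:average}
For fixed $\eps\in(0,x_1)$, as $|\lambda|\to\infty$,
\[
\Phi_\lambda(\eps)=\diag\big(e^{i\lambda y(\eps)}P(\lambda)^{-1},\ e^{-i\lambda y(\eps)}P(-\lambda)^{-1}\big)+o(1).
\]
\end{proposition}

\begin{proof}
Let $M^0$ consist of the two diagonal $2\times2$ blocks of $M$, multiplied by $1_\Gamma$. Define $\Phi^0_\lambda$ like $\Phi_\lambda$, with $M^0$ in place of $M$. On $\Gamma$ we have $b=\frac12\sqrt{\rho/I_\rho}$, and $D$ is scalar on each block. Solving on the three subintervals shows that $\Phi^0_\lambda(\eps)$ is the displayed block matrix.

Put $W=\exp(i\lambda\int_\ell^xD)$, $\Psi=W^{-1}\Phi_\lambda$ and $\Psi_0=W^{-1}\Phi^0_\lambda$. The matrices $\Psi$ and $\Psi_0^{-1}$ are bounded in $W^{1,\infty}(\eps,\ell)$ uniformly in $\lambda$, hence precompact in $C[\eps,\ell]$. They satisfy
\[
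(\Psi_0^{-1}\Psi)'=\Psi_0^{-1}\,W^{-1}(M-M^0)W\,\Psi .
\]
Each entry of $W^{-1}(M-M^0)W$ has the form $he^{i\lambda\phi}$, where $\phi\in C^1$ is real, $h$ is bounded, and $h=0$ wherever $\phi'=0$. On each component of $\{\phi'\ne0\}$, take $\phi$ as variable and apply the Riemann--Lebesgue lemma. Summing over the components shows that $he^{i\lambda\phi}\to0$ weakly-$*$ in $L^\infty$. Integration over $(\eps,\ell)$ now gives $\Psi_0^{-1}\Psi(\eps)\to\mathrm{Id}$. Since $\Phi^0_\lambda$ is unitary, the claim follows.
\end{proof}

In the time domain, the multipliers $P(\lambda)$ and $P(-\lambda)$ give the invertible relations
\begin{equation}\label{rays}
p_i(t,\ell)=\sum_jO_{ij}\,\tilde p_j(t+B_i+A_j),\qquad q_i(t,\ell)=\sum_jO_{ij}\,\tilde q_j(t-B_i-A_j).
\end{equation}
We use them to define $\tilde p$ and $\tilde q$, which play the role of traces at the degenerate end. The next two propositions say that, at high frequency, this end reflects each type of wave without delay and without conversion.

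\begin{proposition}\label{prop:reflect}
Every weakly null sequence in case \eqref{D} has a subsequence along which, for $j=1,2$, the measures $|\tilde p^k_j|^2dt$ and $|\tilde q^k_j|^2dt$ converge vaguely to the same measure $\omega_j$.
\end{proposition}

\begin{proof}
By \eqref{direct} we may assume that the limits $\omega_j$ and $\omega_j'$ exist. Cut $Y^k(\cdot,\ell)$ off to a large bounded interval. The Fourier transforms are then bounded in $L^2\cap L^\infty$ and tend to $0$ pointwise. After multiplication by a bounded function that vanishes at infinity, they tend to $0$ in $L^2$. So Propositions \ref{prop:direct}(ii) and \ref{prop:average} give
\[
p^k_j(\cdot,\eps)-\tilde p^k_j(\cdot+y_j(\eps))\to0,\qquad q^k_j(\cdot,\eps)-\tilde q^k_j(\cdot-y_j(\eps))\to0\qquad\text{in }L^2_{\rm loc}.
\]
In particular, for a compact interval $I$, $\limsup_k\|Y^k(\cdot,\eps)\|_{L^2(I)}$ is bounded independently of $\eps$. By \eqref{tip} and \eqref{weak}, $\limsup_k\int_IE^\eps_k\,dt\le C_I\eta(\eps)$. Testing \eqref{balance} at $x=\eps$ with $\chi\in C_c^1(\R)$ gives
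\[
\Big|\int\chi(t-y_j(\eps))\,d\omega_j-\int\chi(t+y_j(\eps))\,d\omega_j'\Big|\le C_\chi\eta(\eps).
\]
Let $\eps\to0$.
\end{proof}

\begin{proposition}\label{prop:packet}
There is a diagonal unitary matrix $R_\infty$ with the following property. Let $0\ne\tilde p\in C_c^\infty(\R;\C^2)$ and $\tilde q=R_\infty\tilde p$, and let $p^\infty,q^\infty$ be the right sides of \eqref{rays}. If $p^\infty=0$ for $t>-T/2$ and $q^\infty=0$ for $t<T/2$, then $(O_T)$ fails.
\end{proposition}

\begin{proof}
\emph{Step 1: time-harmonic solutions.} For $\lambda>0$ and $\xi\in\C^2$, we seek $\varphi\in V$ with
\[
\bb(\varphi,\phi)-\lambda^2(\varphi,\phi)_H+i\lambda\sum_j(z_j\varphi_j\bar\phi_j)(\ell)=2\sum_j\xi_j(z_j^{1/2}\bar\phi_j)(\ell)\qquad\text{for all }\phi\in V.
\]
This says that $e^{i\lambda t}\varphi$ is a regular solution with $p(t,\ell)=e^{i\lambda t}\xi$. The embedding $V\subset H$ is compact by Theorem \ref{thm:main} and Proposition \ref{prop:count}, so the Fredholm alternative applies. If $\xi=0$, the imaginary part for $\phi=\varphi$ gives $\varphi(\ell)=0$. Then $S(\ell)=0$, and so $\varphi=0$. Hence there is a unique solution $\varphi[\lambda,\xi]$, and it depends continuously on $\lambda$.

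For these solutions $E^x$ is constant in time, so $|p(x)|=|q(x)|$ by \eqref{energy}. If $p(x)=0$, then $Y(x)=0$ and $\xi=0$. Thus $\xi\mapsto p(x)$ is bijective, and $q(x)=R_x(\lambda)p(x)$ for a unitary matrix $R_x(\lambda)$.

\emph{Step 2: the limit of the reflection matrix.} We have $|\varphi(\eps)|\le C_\eps|p(\eps)|/\lambda$. So \eqref{tip} with $|I|=1$ gives $E^\eps\le C\eta(\eps)|p(\eps)|^2$ for small $\eps$ and $\lambda\ge\lambda_\eps$. By \eqref{balance}, $\big||p_j|^2-|q_j|^2\big|\le C\eta|p|^2$ at $x=\eps$. Choosing $p_j(\eps)=0$ shows that the off-diagonal entries of $R_\eps(\lambda)$ are at most $C\sqrt\eta$ in modulus.

Now polarize the first identity in \eqref{energy}, and apply it to two solutions with frequencies $\lambda,\lambda'\ge\lambda_\eps$. At $x=\eps$ this gives
\[
|\langle p,p'\rangle-\langle R_\eps(\lambda)p,R_\eps(\lambda')p'\rangle|\le C\eta|\lambda-\lambda'|\,|p|\,|p'| .
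\]
Hence $\|R_\eps(\lambda)-R_\eps(\lambda')\|\le C\eta|\lambda-\lambda'|$.

Put $R(\lambda)=P(-\lambda)^{-1}R_\ell(\lambda)P(\lambda)$. By Proposition \ref{prop:average},
\[
R(\lambda)=e^{i\lambda y(\eps)}R_\eps(\lambda)e^{i\lambda y(\eps)}+o(1)\qquad(\lambda\to\infty).
\]
Let $\lambda\to\infty$ and then $\eps\to0$. The off-diagonal entries of $R(\lambda)$ tend to $0$, and $R(\lambda+\sigma)-R(\lambda)\to0$ for each $\sigma\in\R$. By simultaneous Diophantine approximation and compactness, there are $\lambda_k\to\infty$ such that all $e^{i\lambda_kA_j}$ and $e^{i\lambda_kB_j}$ tend to $1$ and $R(\lambda_k)$ converges. The limit $R_\infty$ is diagonal and unitary, and
\begin{equation}\label{limitR}
R_\ell(\lambda_k+\sigma)\to P(-\sigma)R_\infty P(\sigma)^{-1}\qquad\text{for every }\sigma\in\R.
\end{equation}

\emph{Step 3: wave packets.} Take $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(0)=1$, and set
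\[
u^k(t)=\frac1{2\pi}\int_\R e^{i(\lambda_k+\sigma)t}\chi(\sigma/\lambda_k)\,\varphi\big[\lambda_k+\sigma,\widehat{p^\infty}(\sigma)\big]\,d\sigma .
\]
This is a regular solution on $\R$, and $|u^k(t,\ell)|\le C/\lambda_k$. By the Riemann--Lebesgue lemma, its energy tends to $0$ as $t\to-\infty$. By \eqref{limitR} and Plancherel's theorem, $e^{-i\lambda_kt}Y^k(t,\ell)\to(p^\infty,q^\infty)$ in $L^2(\R)$. Hence $Y^k(\cdot,\ell)\to0$ in $L^2(-T/2,T/2)$, while
\[
E_k(-T/2)=\int_{-\infty}^{-T/2}(|p^k|^2-|q^k|^2)(t,\ell)\,dt\to\|p^\infty\|_{L^2}^2>0 .
\]
After a time translation this contradicts $(O_T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Write $T=T_1+T_2+\tau$.

\emph{Step 1: reduction of the upper bound.} Let $\tau>d$. It suffices to prove $(W_T)$ in case \eqref{D}. Take a weakly null sequence with $Y^k(\cdot,\ell)\to0$ in $L^2(0,T)$. Arguing along subsequences, we may assume the conclusion of Proposition \ref{prop:reflect}. Let $\Omega$ be the open set of times near which $Y^k(\cdot,\ell)\to0$ in $L^2$. We shall show that
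\begin{equation}\label{propagate}
(t_0-T,t_0)\subset\Omega\quad\Longrightarrow\quad t_0\in\Omega .
\end{equation}
Then $\Omega\supset(0,\infty)$, and Proposition \ref{prop:inverse} gives $U^k\to0$.

By translation we take $t_0=T/2$. Since $p^k=-q^k$ at $x=\ell$, we only need $q^k(\cdot,\ell)\to0$ near $T/2$. Call a pair $(j,t)$ \emph{quiet} if $t\notin\operatorname{supp}\omega_j$. This is equivalent to $\tilde p^k_j\to0$ in $L^2$ near $t$, and also to $\tilde q^k_j\to0$ in $L^2$ near $t$.

\emph{Step 2: the first two cases.} Each row $i$ of $O$ has a single nonzero entry $O_{ij}$. Put $l_i=B_i+A_j$. Then $2\max l_i=T_1+T_2+d$. If $T>2l_i$, then $p_i^k(\cdot,\ell)\to0$ near $T/2-2l_i$. So $(j,T/2-l_i)$ is quiet, and $q^k_i(\cdot,\ell)\to0$ near $T/2$. This proves \eqref{propagate}. If $T<2l_i$ for some $i$, apply Proposition \ref{prop:packet} with $\tilde p_j$ a narrow bump at $0$ and the other component zero.

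\emph{Step 3: notation for the third case.} From now on we use only that $O$ is invertible and has no zero entry. Relabelling the indices $j$ and $i$ in \eqref{rays} separately, we may assume $A>0$ and $B\ge0$. This does not change $d$. Put $c_\pm=(B\pm\tau)/2$ and
\[
F(\sigma)=O\begin{pmatrix}\tilde p_1(\sigma+A/2)\\ \tilde p_2(\sigma-A/2)\end{pmatrix},\qquad
G(\sigma)=O\begin{pmatrix}\tilde q_1(\sigma-A/2)\\ \tilde q_2(\sigma+A/2)\end{pmatrix}.
\]
Then \eqref{rays} becomes
\begin{equation}\label{FG}
\begin{aligned}
p_1(t-T/2,\ell)&=F_1(t+c_-),&\qquad p_2(t-T/2,\ell)&=F_2(t-c_+),\\
q_1(t+T/2,\ell)&=G_1(t-c_-),&\qquad q_2(t+T/2,\ell)&=G_2(t+c_+).
\end{aligned}
\end{equation}

\emph{Step 4: the upper bound.} Let the \emph{incoming edge at $\sigma$} join $(2,\sigma-A/2)$ to $(1,\sigma+A/2)$. Let the \emph{outgoing edge at $\sigma$} join $(1,\sigma-A/2)$ to $(2,\sigma+A/2)$. Edges of opposite types at $\sigma$ and $\sigma+A$ share an endpoint, so the edges form alternating chains with spacing $A$. Call an edge quiet if both endpoints are quiet. By \eqref{FG}, it is enough to show that the outgoing edges at $c_+$ and at $-c_-$ are quiet.

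Choose the integer $N\ge0$ with $2NA\le B<(2N+2)A$. Then $d=|B-(2N+1)A|$. From $\tau>d$ and $A+B<T_1+T_2$ we get
\begin{equation}\label{arith}
2c_-<(2N+1)A<2c_+,\qquad 2NA\le c_++c_-<(2N+2)A,\qquad 2c_++A<T .
\end{equation}
Since $(-T/2,T/2)\subset\Omega$, formula \eqref{FG} gives two rules.
\begin{enumerate}
\item[(a)] If an edge at $\sigma$ with $|\sigma|<c_+$ has one quiet endpoint, then it is quiet. Indeed, $F_2^k$ and $G_2^k$ tend to $0$ near $\sigma$, and $O_{21}O_{22}\ne0$.
\item[(b)] Incoming edges at $\sigma\in(c_-,T-c_+)$ and outgoing edges at $\sigma\in(c_+-T,-c_-)$ are quiet. Indeed, both components of $F^k$, respectively $G^k$, tend to $0$ near $\sigma$.
\end{enumerate}

Consider the outgoing edge at $c_+$. By (b) and \eqref{arith}, the incoming edge at $c_++A$ and the outgoing edge at $c_+-(2N+2)A$ are quiet. The edges of this chain at $c_+-rA$, $1\le r\le2N+1$, have positions in $(-c_+,c_+)$. They are quiet by repeated use of (a). So both endpoints of the outgoing edge at $c_+$ are quiet.

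Consider the outgoing edge at $-c_-$. The incoming edge at $-c_-+(2N+1)A$ is quiet by (b), since this position lies in $(c_-,c_++A]$. The edges of this chain at $-c_-+rA$, $0\le r\le2N$, have positions in $(-c_+,c_+]$. The position $c_+$ can occur only for $r=2N$, and that outgoing edge is already known to be quiet. Applying (a) for decreasing $r$, we reach the edge at $-c_-$. This proves \eqref{propagate}.

\emph{Step 5: the lower bound.} By Theorem \ref{thm:obs} it remains to exclude $0\le\tau<d$. Then $[B-\tau,B+\tau]$ contains no odd multiple of $A$. So there is an integer $N\ge0$ with
\[
(N-\tfrac12)A<c_-\le c_+<(N+\tfrac12)A .
\]
Let $\phi\ne0$ be a smooth bump with sufficiently small support around $0$, and put
\[
\tilde p_1(t)=\sum_{r=0}^N\xi_r\,\phi\big(t-(2r-N)A\big),\qquad\tilde p_2(t)=\sum_{r=1}^N\xi_r'\,\phi\big(t-(2r-1-N)A\big),\qquad\tilde q=R_\infty\tilde p .
\]
Let $\sigma_r=(2r-N-\frac12)A$ for $0\le r\le N$. Then $F$ is a sum of vector multiples of the functions $\phi(\sigma-\sigma_r)$. Because $R_\infty$ is diagonal, $G$ is a sum of vector multiples of the functions $\phi(\sigma+\sigma_r)$.

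All $\sigma_r$ are less than $c_-$. So $F_1=0$ on $(c_-,\infty)$ and $G_1=0$ on $(-\infty,-c_-)$. Moreover $\sigma_0<-c_+$. So the conditions $F_2=0$ on $(-c_+,\infty)$ and $G_2=0$ on $(-\infty,c_+)$ amount to at most $2N$ homogeneous linear equations for the $2N+1$ numbers $\xi_r,\xi_r'$. Take a nonzero solution. By \eqref{FG}, Proposition \ref{prop:packet} applies, and $(O_T)$ fails.
\end{proof}

\begin{example}
Both bounds of Theorem \ref{thm:main} are attained by weakly degenerate beams with $s_1\not\equiv s_2$. Let $\ell=1$. Take smooth $h_1,h_2\ge0$ on $[0,1]$ with integral $1$, positive exactly on $(0,\frac13)$ and on $(\frac23,1)$ respectively. Define $K$ and $EI$ by
\[
s_2=x^{-1/4},\qquad s_1=s_2+\kappa(h_1\pm h_2).
\]
For small $\kappa>0$ we have $\mu_K,\mu_{EI}<1$. Here $A=\kappa$, $B=\pm\kappa$ and $\theta=\frac16\sqrt{\rho/I_\rho}$. With the plus sign and $\sin2\theta\ne0$,
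\[
T_*=T_1+T_2=2\max\{T_1,T_2\}-2\kappa .
\]
With the minus sign and $\cos\theta=0$,
\[
T_*=2L=2\max\{T_1,T_2\}+2\kappa .
\]
\end{example}

\section{Controllability}\label{sec:control}

\subsection{Solutions by transposition}

The state space is $H\times V_D'$ in case \eqref{D} and $V\times H$ in case \eqref{R}, with $H$ as pivot space. For $f\in L^2(0,T)^2$ the controlled solution is defined by
\begin{equation}\label{transp}
\Big[\langle u_t,\phi\rangle-\langle u,\phi_t\rangle\Big]_0^t=
\begin{cases}-\int_0^t\langle f,S[\phi](\cdot,\ell)\rangle\,dt'&\text{in case \eqref{D}},\\[2pt] \ \ \int_0^t\langle f,\phi(\cdot,\ell)\rangle\,dt'&\text{in case \eqref{R}}.\end{cases}
\end{equation}
Here $\phi$ ranges over the solutions of $\phi_{tt}+\LL\phi=0$ with data in $V_D\times H$, respectively $H\times V'$, and $S[\phi]$ is the vector $S$ formed from $\phi$.

In case \eqref{R}, the map $(u^0,u^1)\mapsto(u^1+u^0,u^1-\LL u^0)$ is an isomorphism from $V\times H$ onto $H\times V'$, because $1+\LL$ is one from $V$ onto $V'$. So each $\phi$ equals $\tilde u_t+\tilde u$ for a unique free solution $\tilde u$, with equivalent norms of the data. In both cases, therefore, the trace in \eqref{transp} is the observation $\mathcal C$ of \eqref{full}. It is bounded by \eqref{direct}. Thus the control operator is admissible, and \eqref{transp} defines a unique solution that is continuous in the state space.

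\subsection{Exact controllability}

\begin{theorem}\label{thm:control}
The beam \eqref{beam} is exactly controllable by controls in $L^2(0,T)^2$ for every $T>T_*$, and for no $T<T_*$. This holds in $H\times V_D'$ for \eqref{D}, and in $V\times H$ for \eqref{R} with any $\gamma,\delta\ge0$. Under {\rm(H)}, the beam is exactly controllable in some time if and only if \eqref{finite} holds, and then every $T>2L$ suffices.
\end{theorem}

\begin{proof}
We use the duality behind HUM: a system with an admissible control operator is exactly controllable in time $T$ if and only if its adjoint is exactly observable in time $T$; see \cite{Li} and \cite[Theorem 11.2.1]{TW}. By \eqref{transp}, the latter property is \eqref{full} with $T'=T$. For $T>T_*$, it follows from Proposition \ref{prop:cu} as in the proof of Theorem \ref{thm:obs}. Conversely, \eqref{full} implies \eqref{O} for free solutions, so $T\ge T_*$ by Proposition \ref{prop:ext}. The last assertion follows from Theorem \ref{thm:main}.
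\end{proof}

No quotient space is needed for Neumann controls. Any rigid motions allowed by the degeneracy are controlled as well.

\section{Stabilizability}\label{sec:stab}

Let $\alpha,\beta>0$ and $\gamma,\delta\ge0$, and impose
\begin{equation}\label{feedback}
S(t,\ell)+Qu(t,\ell)=-\diag(\alpha,\beta)\,u_t(t,\ell).
\end{equation}
This problem generates a $C_0$-semigroup on $V\times H$. Indeed, with $\LL+1$ in place of $\LL$ its generator is maximal dissipative by the Lax--Milgram theorem, and the difference is a bounded operator. Data in the domain give regular solutions. Write $\|g\|_T^2=\int_0^T(\alpha|g_1|^2+\beta|g_2|^2)(t,\ell)\,dt$. By \eqref{energy},
\begin{equation}\label{dissip}
E_Q(0)-E_Q(T)=\|v\|_T^2 .
\end{equation}

\begin{proposition}\label{prop:compare}
Let $u$ solve \eqref{beam}, \eqref{feedback}, and let $\tilde u$ be the free solution of case \eqref{R} with the same data. Then $\|v\|_T\le\|\tilde v\|_T\le C_T\|v\|_T$.
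\end{proposition}

\begin{proof}
The difference $\hat u=u-\tilde u$ has zero data and is a limit of regular solutions. By \eqref{energy},
\[
0\le\hat E_Q(t)=-\re\int_0^t\langle v-\tilde v,\diag(\alpha,\beta)v\rangle(t',\ell)\,dt' .
\]
Taking $t=T$ gives $\|v\|_T\le\|\tilde v\|_T$. Combining the identity with \eqref{direct} gives
\[
\|\hat v\|_T^2\le C_T\sup_{[0,T]}\hat E_Q\le C_T\|\hat v\|_T\|v\|_T,
\]
and the second inequality follows.
\end{proof}

\begin{theorem}\label{thm:stab}
Let $\alpha,\beta>0$ and $\gamma,\delta\ge0$. There are $C,\kappa>0$ such that all solutions of \eqref{beam}, \eqref{feedback} satisfy
\[
E_Q(t)\le Ce^{-\kappa t}E_Q(0),\qquad t\ge0,
\]
if and only if $T_*<\infty$. Under {\rm(H)}, this is equivalent to \eqref{finite}. In particular, the energy decays exponentially whenever $\mu_K,\mu_{EI}<2$.
\end{theorem}

\begin{proof}
Let $T_*<T<\infty$. By Theorem \ref{thm:obs}, Proposition \ref{prop:compare} and \eqref{dissip}, $E_Q(0)\le C_1(E_Q(0)-E_Q(T))$ for some $C_1>1$. Thus $E_Q(T)\le(1-1/C_1)E_Q(0)$, and iteration gives the decay.

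Conversely, assume the decay and choose $T$ with $Ce^{-\kappa T}\le\frac12$. Then $E_Q(0)\le2\|v\|_T^2\le2\|\tilde v\|_T^2$. So the beam is observable in time $T$, and $T_*\le T$. The remaining assertions follow from Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
Our observability constants and decay rates come from a compactness argument and are not explicit, whereas \cite{LWZ} gives explicit constants in several cases under \eqref{small}. We do not decide what happens at $T=T_*$. If $\sin2\theta\ne0$ and $A=0$, or if $\Gamma$ is not of the form considered in Theorem \ref{thm:time}, we prove only the bounds of Theorem \ref{thm:main} for the minimal time.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ACL} F. Alabau-Boussouira, P. Cannarsa and G. Leugering, Control and stabilization of degenerate wave equations, \emph{SIAM J. Control Optim.} 55 (2017), 2052--2087.
\bibitem{AT} K. Ammari and M. Tucsnak, Stabilization of second order evolution equations by a class of unbounded feedbacks, \emph{ESAIM Control Optim. Calc. Var.} 6 (2001), 361--386.
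\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.
\bibitem{CF} A. Camasta and G. Fragnelli, New results on controllability and stability for degenerate Euler--Bernoulli type equations, arXiv:2306.11851.
\bibitem{Gu} M. Gueye, Exact boundary controllability of 1-D parabolic and hyperbolic degenerate equations, \emph{SIAM J. Control Optim.} 52 (2014), 2037--2054.
\bibitem{Ha} A. Haraux, Une remarque sur la stabilisation de certains syst\`emes du deuxi\`eme ordre en temps, \emph{Portugal. Math.} 46 (1989), 245--258.
\bibitem{HKT} M. V. de Hoop, A. Kykk\"anen and E. Tr\'elat, Boundary observability for gas giant metrics, arXiv:2605.11620.
\bibitem{HO} L. Hu and G. Olive, Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls, \emph{J. Math. Pures Appl.} 148 (2021), 24--74; arXiv:1901.06005.
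\bibitem{KR} J. U. Kim and Y. Renardy, Boundary control of the Timoshenko beam, \emph{SIAM J. Control Optim.} 25 (1987), 1417--1429.
\bibitem{La} H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, \emph{Acta Math.} 117 (1967), 37--52.
\bibitem{LWZ} G. Leugering, Y. Wang and Q. Zhang, Exact boundary controllability and stabilizability of a degenerated Timoshenko beam, arXiv preprint, December 2025.
\bibitem{Li} J.-L. Lions, Exact controllability, stabilization and perturbations for distributed systems, \emph{SIAM Rev.} 30 (1988), 1--68.
\bibitem{NRL} A. F. Neves, H. S. Ribeiro and O. Lopes, On the spectrum of evolution operators generated by hyperbolic systems, \emph{J. Funct. Anal.} 67 (1986), 320--344.
\bibitem{Ro} M. Rosenlicht, Hardy fields, \emph{J. Math. Anal. Appl.} 93 (1983), 297--311.
\bibitem{Ru} D. L. Russell, Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions, \emph{SIAM Rev.} 20 (1978), 639--739.
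\bibitem{Ta} S. W. Taylor, A smoothing property of a hyperbolic system and boundary controllability, \emph{J. Comput. Appl. Math.} 114 (2000), 23--40.
\bibitem{TW} M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, Basel, 2009.
\end{thebibliography}

\end{document}
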